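# Lower Bounds for Modified Barrier Trajectories in Well Conditioned Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyak estimates that the Modified Barrier Function (MBF) method for Linear Programming (LP) gets from a "warm start" to its "hot start" in $O(\sqrt n\,\ln \mathrm{cond})$ Newton steps. We ask whether good conditioning and a better choice of multipliers can remove the factor $\sqrt n$.

We consider methods that move along segments on which every complementarity error stays within a fixed multiple of its warm start level. They include short-step MBF methods with arbitrary bounded multipliers and with penalty parameters no smaller than the initial one.

Such methods need $\Omega(\sqrt n)$ steps to reach a fixed accuracy on a family of sparse nondegenerate problems whose data, solutions and condition numbers are bounded independently of $n$. For every $\eta>0$ they need $\Omega(n^{1/2-\eta})$ steps on a second such family, in which the usual multiplier updates stay bounded automatically.

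The first bound is optimal up to a constant factor. The second cannot hold with $\eta=0$ for well conditioned problems with a uniformly bounded barrier trajectory.

**Keywords:** Modified Barrier Functions, condition number, lower bounds, path following, expanders

## 1. Introduction

In this paper we study the first stage of the Newton MBF method of Polyak [13]. After the hot start, that method gains a fixed factor in accuracy with each multiplier update. The hot start is described further by Melman [9], and convergence without nondegeneracy is proved by Powell [14]. Before the hot start, [13] follows the trajectory of the Classical Barrier Function (CBF) or of a Shifted Barrier Function. The cost of this stage is put at $O(\sqrt n\,\ln \mathrm{cond})$ Newton steps, where cond is a condition number read from the optimal basis in the maximum norm.

When cond is a constant, the first stage only has to multiply the penalty parameter by a constant. One might expect this to be cheap, particularly if the multipliers may be changed on the way.

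The known lower bounds do not settle the question. Todd and Ye [15] obtain $\Omega(n^{1/3})$ steps for long-step methods. Dunagan, Spielman and Teng [4, Section 1.7] pointed out that those examples are very ill conditioned, and that no bound $n^{\Omega(1)}$ was then known for well conditioned problems. Deza, Nematollahi and Terlaky [3] and Mut and Terlaky [11] come close to $\sqrt n$ by repeating inequalities of a Klee–Minty cube many times; their bounds concern the trajectory with unit weights. The bounds of Allamigeon et al. [1], [2] extend to all self-concordant barriers but use doubly exponential data. To our knowledge none of these constructions keeps the norms of the data, the solution and the condition numbers bounded. In the opposite direction, Vladu [16] obtains about $n^{1/3}$ steps for quadratic problems with M-matrices.

We prove lower bounds for a corridor that contains all MBF trajectories with bounded multipliers and penalty parameters at least the initial one. They therefore hold even if the multipliers are chosen with knowledge of the solution.

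- Theorem 1 gives $\Omega(\sqrt n)$ segments at a constant condition number.
- Theorem 2 gives $\Omega(n^{1/2-\eta})$ segments in a corridor that is itself bounded. Assertion 3 applies this to short-step runs of the primal and dual MBF methods.
- Theorem 3 gives the corresponding upper bounds.

Methods that leave the corridor are not covered.

Several ingredients are borrowed. We count segments as in [1]. Geometrically growing multiplicities occur in [3], and iterated tent maps with weights $4^{-j}$ occur in Yarotsky [17]. Expanders are used to keep copies of a signal in agreement by Pippenger [12]. The interpolation argument in Theorem 3 goes back to Meyers [10].

## 2. MBF Trajectories and the Corridor

In this section we fix the notation and describe the methods to which the bounds apply. Let $A$ be an $m\times n$ matrix and consider the dual pair

$$\min\{(p,x): Ax=q,\ x\ge0\},\qquad \max\{(q,v): r(v)=p-A^Tv\ge0\}.$$

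Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $e=(1,\dots,1)$. The pair is assumed nondegenerate: $A=(N,B)$ with an optimal basis $B$, and the solutions $x^*$, $v^*$, $u^*=r(v^*)$ satisfy $x_B^*>0$, $u_N^*>0$.

Let $\sigma$ be the least component of $x_B^*$ and $u_N^*$. Put $X^*=\operatorname{diag}x_B^*$, $U^*=\operatorname{diag}u_N^*$ and $G=B^{-1}N$. The primal condition number of [13, Section 9] is

$$\operatorname{cond}P=\max\{\|U^{*-1}\|,\ \|GU^{*-1}\|,\ \|G^TX^{*-1}\|,\ \|B^{-T}X^{*-1}\|\}.\tag{1}$$

The dual condition number is the larger of the second and fourth terms, so it does not exceed $\operatorname{cond}P$. We call the pair *$\kappa$-conditioned* if $\operatorname{cond}P\le\kappa$ and $\sigma\ge1/\kappa$. We call it *normalized* if the largest absolute entry in every row and every column of $A$ is 1.

Take multipliers $y_i>0$ and penalty parameters $k_i>0$. The primal MBF subproblem minimizes $(p,x)-\sum k_i^{-1}y_i\ln(1+k_ix_i)$ subject to $Ax=q$. The dual one maximizes $(q,v)+\sum k_i^{-1}y_i\ln(1+k_ir_i(v))$. Each produces a pair $(x,v)$ with $Ax=q$ and, respectively,

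$$r_i(v)\,(1+k_ix_i)=y_i\qquad\text{or}\qquad x_i\,(1+k_ir_i(v))=y_i.\tag{2}$$

The usual update replaces $y$ by $r(v)$ in the primal method and by $x$ in the dual method. The choice $y=e$, $k_i=k$ gives the two Shifted Barrier trajectories. The CBF trajectory $(x(k),v(k))$ consists of the feasible pairs with $x_ir_i(v)=1/k$, and we write $u(k)=r(v(k))$.

We call $v$ a *warm start* with parameter $k_0\ge1$ if it is close to one of these three trajectories in the following sense. There are $x$ with $Ax=q$ and $(\alpha,\beta)\in\{(0,0),(1,0),(0,1)\}$ such that, for all $i$,

$$x_i+\alpha/k_0>0,\qquad 0.9\le k_0\,(x_i+\alpha/k_0)(r_i(v)+\beta/k_0)\le1.1.\tag{3}$$

An *$\varepsilon$-pair* is a pair $(x,v)$ with

$$Ax=q,\qquad |\min\{x_i,r_i(v)\}|\le\varepsilon,\quad i=1,\dots,n.$$

The *corridor* $V(\varepsilon)$ is the set of all $v$ that occur in an $\varepsilon$-pair. The CBF pair with parameter $k_0$ is a $k_0^{-1/2}$-pair.

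A *route of width $\omega$* is a polygonal line in $V(\omega/\sqrt{k_0})$ that begins at a warm start with parameter $k_0$ and ends at a point with $\|v-v^*\|\le1/32$.

For example, a feasible primal-dual method stays in this corridor if it keeps $x_ir_i(v)\le\omega^2/k_0$ along its steps. No lower bound on these products is required. The next assertion places the MBF methods in the corridor.

**Assertion 1.** *Let $Y\ge1$ and $\varepsilon=\sqrt{Y/k_0}$.*

1) *If $0<y_i\le Y$ and $k_i\ge k_0$ for all $i$, then a pair $(x',v')$ produced by either MBF subproblem is an $\varepsilon$-pair.*

2) *Let also $(x,v)$ be an $\varepsilon$-pair and $\rho\ge1$. Suppose that*

$$1+k_ix_i'\le\rho(1+k_ix_i)\ \ \text{for all } i,\qquad\text{or}\qquad 1+k_ir_i(v')\le\rho(1+k_ir_i(v))\ \ \text{for all } i.\tag{4}$$

*Then the segment $[v,v']$ lies in $V(2\rho\varepsilon)$.*

**Proof.** 1) In the dual case $x_i'>0$ and $r_i(v')>-1/k_0\ge-\varepsilon$, and (2) gives $x_i'r_i(v')\le y_i/k_i\le\varepsilon^2$. The primal case is symmetric.

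2) The first alternative gives $x_i'\le2\rho\max\{x_i,\varepsilon\}$, so both $(x',v)$ and $(x',v')$ are $2\rho\varepsilon$-pairs. Under the second alternative the same holds for $(x,v)$ and $(x,v')$. For a fixed first member, the second members of $2\rho\varepsilon$-pairs form a convex set. ∎

We call a step satisfying (4) *short*, with ratio $\rho$. If each subproblem is started within a fixed relative error of the shifted slacks of its solution, all steps are short.

For a $\kappa$-conditioned pair, the CBF trajectory reaches the required accuracy at a value of $k$ that is independent of $n$. This is a variant of [13, Theorem 2] with explicit constants.

**Assertion 2.** *If the pair is $\kappa$-conditioned and $k\ge4\kappa^2$, then*

$$\|U^*x_N(k)\|\le2/k,\qquad \|X^*u_B(k)\|\le2/k,\qquad \|v(k)-v^*\|\le2\kappa/k.$$

**Proof.** The linear equations of the two problems read

$$x_B=x_B^*-Gx_N,\qquad u_N=u_N^*+G^Tu_B,\qquad v-v^*=-B^{-T}u_B.\tag{5}$$

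Consider the box $0\le U^*x_N\le2e/k$, $0\le X^*u_B\le2e/k$. On it $\|Gx_N\|$ and $\|G^Tu_B\|$ are at most $2\kappa/k\le\sigma/2$, so $x_B\ge x_B^*/2$ and $u_N\ge u_N^*/2$. The componentwise map $(x_N,u_B)\mapsto(1/(ku_N),1/(kx_B))$ therefore takes the box into itself. It has a fixed point by Brouwer's theorem, and this point is the CBF pair. The last estimate follows from (1) and (5). ∎

Thus classical short-step path following gets from $v(k_0)$ to accuracy $1/32$ in $O(\sqrt n\ln\kappa)$ Newton steps. We now show that the factor $\sqrt n$ is necessary.

## 3. A Lower Bound for Bounded Multipliers

In this section we construct a problem whose optimal basis is $-I$. Many small variables are added up by a tree, and the root of the tree drives a chain whose members have to reach zero one after another.

Fix integers $\omega,h\ge1$ and put $k_0=64\omega^2$. The dual variables are *sources* and *nodes*. Each node $\nu$ has an *input* $a_\nu(v)$, which is a linear function of other variables.

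- Level 0 has $4^h$ nodes. Each has its own $256k_0$ sources, and its input is their sum divided by $32k_0$.
- For $j=1,\dots,h$, level $j$ has $4^{h-j}$ nodes. Each has its own four nodes of level $j-1$, and its input is half their sum.
- The single node of level $h$ is called $z_0$. It is followed by a chain of nodes $z_1,\dots,z_{2^h}$, where the input of $z_l$ is $z_{l-1}$.

The dual problem is

$$\max\Big\{-\sum_{\rm nodes}v_\nu-\frac1{8k_0}\sum_{\rm sources}v_\nu\ :\ v\ge0,\ \ v_\nu\ge a_\nu(v)-1\text{ for every node }\nu\Big\}.\tag{6}$$

**Theorem 1.**

1) *Problem (6) is normalized, nondegenerate and $4608\omega^2$-conditioned. The norms of $p,q,x^*,u^*$ are at most 1. Each row of $A$ has at most 3 nonzeros, and each column at most $256k_0+1$.*

2) *Every route of width $\omega$ has at least $\sqrt n/(258\omega)$ segments.*

**Proof.** 1) The solution is $v^*=0$, with $B=-I$, $x_B^*=-q$ and $u_N^*=e$. Hence $\sigma=1/(8k_0)$. Since $\|N\|\le2$ and $\|N^T\|\le9$, formula (1) gives $\operatorname{cond}P\le72k_0=4608\omega^2$. The other statements are read from (6).

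2) Here $\varepsilon=\omega/\sqrt{k_0}=1/8$. Let $x_\nu$ be the primal variable of $v_\nu\ge0$, and $x_\nu'$ that of $v_\nu\ge a_\nu(v)-1$. Suppose $v_\nu$ enters the input of the node $\nu^+$ with coefficient $c_\nu$. The equations $Ax=q$ are

$$x_\nu+x_\nu'=1+c_\nu x'_{\nu^+}\ \ \text{(nodes)},\qquad x_\nu=\frac1{8k_0}+\frac{x'_{\nu^+}}{32k_0}\ \ \text{(sources)}.\tag{7}$$

For the last node of the chain the term with $\nu^+$ is absent.

First we locate the warm start. There $x\ge-\varepsilon e$, so $x_\nu'\le1+\varepsilon+c_\nu x'_{\nu^+}$. Going backwards along the chain and then down the tree, we get $x_\nu'\le(1+\varepsilon)(2^j+2)$ on level $j$. In particular $x_\nu'\le4$ on level 0, and $x_\nu\le1/(4k_0)$ for every source.

By (3), every source is then at least $0.9/1.25-1/k_0\ge0.7$. Also $r_i(v)>-1/k_0$ for all $i$. So the nodes of level 0 have input at least 5.6 and value at least 4. Every node satisfies $v_\nu\ge a_\nu(v)-2$, so by induction the nodes of level $j$ are at least $2^{j+1}+2$. Consequently $z_l\ge2$ for $0\le l\le2^h$ at the warm start.

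Next take any $\varepsilon$-pair. For a chain node, (7) gives $x_\nu+x_\nu'\ge1-\varepsilon>2\varepsilon$. One of these two variables exceeds $\varepsilon$, so its slack is at most $\varepsilon$. Both slacks are at least $-\varepsilon$. Therefore, along the whole route,

$$|z_l-\max\{0,z_{l-1}-1\}|\le\varepsilon,\qquad l=1,\dots,2^h.\tag{8}$$

At the end of the route $z_l\le1/32$. Let $\tau_l$ be the first time at which $z_l=1$. By (8), $z_l\le\varepsilon$ at time $\tau_{l-1}$, so $\tau_l<\tau_{l-1}$. At the times $\tau_l<\tau_{l-1}<\tau_{l-2}$ the point $(z_{l-1},z_l)$ has the forms

$$(2+\varepsilon_1,\,1),\qquad(1,\,\varepsilon_2),\qquad(\varepsilon_3,\,\varepsilon_4),\qquad |\varepsilon_i|\le\varepsilon.$$

Suppose the middle point were a convex combination of the other two, with weight $\lambda$ on the first. The first coordinate would give $\lambda\ge7/16$, and the second would give $\varepsilon_2\ge\lambda-\varepsilon>\varepsilon$. This is impossible.

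So the route has a vertex in each of the disjoint intervals $(\tau_l,\tau_{l-2})$, $l=2,4,\dots,2^h$, and it has more than $2^{h-1}$ segments. Finally, $n\le(256k_0+4)4^h\le(129\,\omega\,2^h)^2$. ∎

For fixed $\omega$ the condition number is a constant, so the estimate $O(\sqrt n\ln\mathrm{cond})$ is attained. In this example, however, some components of $r(v(k_0))$ are of order $\sqrt n$. The usual update can then produce multipliers too large for Assertion 1. The next construction closes this way out.

## 4. The Basic Theorem

In this section we construct problems on which all $\varepsilon$-pairs are bounded. We use the expanders of Margulis, Gabber and Galil ([5]; see [6, Theorem 8.2]): for every positive integer $s$ there is an 8-regular multigraph on $s^2$ vertices whose adjacency eigenvalues on $e^\perp$ are at most $5\sqrt2$. Its lazy random walk matrix is symmetric and stochastic, has at most 9 nonzeros per row, and has Euclidean norm at most $0.95$ on $e^\perp$.

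Fix integers $t\ge5$ and $b,\omega\ge1$, and put

$$\eta=2^{-t},\quad\delta=\eta^2/4,\quad g=2(1-\delta),\quad c=1-\tfrac12g^{-2t},\quad k_0=256\,\omega^2\eta^{-4},\quad h=bt.$$

Since $1-c=2\delta(1-\delta)^{-2t}$, we have $2\delta\le1-c\le3\delta$. Only $b$ will grow with the size of the problem.

The dual vector consists of blocks $v^0,\dots,v^h$ of dimensions $m_0=k_04^h$ and $m_j=4^{h-j}$ for $j\ge1$. For $j\ge1$, let $J_j$ split a vector of dimension $m_{j-1}$ into $m_j$ equal groups and average each group. Let $E_j$ be the lazy walk matrix on $m_j$ vertices. Put $M_j=E_j^{\,l}J_j$, where $l$ is the least integer with $0.95^l\le\delta/4$.

The matrix $M_j$ is nonnegative, with row sums 1 and column sums $m_j/m_{j-1}$. Write $\bar z$ for the mean of the components of $z$. If these components lie in $[0,1]$, then $J_jz-\bar ze$ is orthogonal to $e$ and has components in $[-1,1]$. By the Cauchy–Schwarz inequality,

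$$\frac1{m_j}\sum_i|(M_jz)_i-\bar z|\le\delta/4.\tag{9}$$

The dual problem is

$$\begin{aligned}&\text{maximize}&&\sum_{j=1}^h(e,v^j)-\frac7{k_0}(e,v^0)\\&\text{subject to}&&\tfrac12e\le v^0\le\tfrac34e,\\&&&v^j\le gM_jv^{j-1},\quad v^j\le g(e-M_jv^{j-1}),\quad v^j\le ce,\qquad j=1,\dots,h.\end{aligned}\tag{10}$$

It has $n=(2k_0+1)4^h-1\le3m$ inequalities.

**Theorem 2.**

1) *Problem (10) is normalized, nondegenerate and $\kappa$-conditioned with $\kappa=256\,\omega^2\eta^{-6}$. The norms of $A,A^T,p,q$ are at most 4. The number of nonzeros in any row or column of $A$ is bounded in terms of $\eta$ and $\omega$.*

2) *Every $(\omega/\sqrt{k_0})$-pair satisfies $\|x\|\le2$ and $\|r(v)\|\le2$.*

3) *Every route of width $\omega$ has at least $\eta^2n^{1/2-\eta}/(900\,\omega)$ segments.*

**Proof.** Define the tent map and its truncation by

$$\varphi(a)=\min\{2a,\,2-2a\},\qquad T(a)=\min\{ga,\ g(1-a),\ c\}.$$

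On $[0,1]$ we have $0\le\varphi-T\le3\delta$.

Let $x^{01},x^{02}$ be the primal variables of the lower and upper bounds on $v^0$. Let $x^{j1},x^{j2},x^{j3}$ be those of the three groups of inequalities of block $j$. Put $d^j=x^{j1}-x^{j2}$ and $s^j=x^{j1}+x^{j2}+x^{j3}$. The equations $Ax=q$ are

$$s^h=e,\qquad s^j=e+gM_{j+1}^Td^{j+1}\ \ (1\le j<h),\qquad d^0=\frac7{k_0}e-gM_1^Td^1.\tag{11}$$

1) The entries of $gM_j$ are at most $1/2$, so the problem is normalized. The row and column sums of $M_j$ give $\|A^T\|\le3$ and $\|A\|\le4$. Each row of $M_j$ has at most $4k_09^l$ nonzeros and each column at most $9^l$, which gives the sparsity. The bounds on $p$ and $q$ are read from (10).

Let $v^{*j}=T^j(1/2)\,e$. The orbit of $1/2$ under $T$ is

$$\tfrac12,\quad c,\quad\tfrac12g^{1-2t},\quad\tfrac12g^{2-2t},\quad\dots,\quad\tfrac12g^{-1},\quad\tfrac12,\quad\dots$$

with period $2t+1$. At the argument $1/2$ the third term of $T$ is the least, and the other two exceed it by $1-\delta-c\ge\delta$. At $c$ the second term is the least, and at the remaining points the first is. In these cases the other two terms are larger by at least $1/4$.

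So $v^*$ is feasible, exactly one inequality per variable is active, and all other slacks are at least $\delta$. The active inequalities form a block triangular matrix $B$ with diagonal blocks $\pm I$.

Put $\theta_j=1,-1,0$ according as the first, second or third group is active in block $j$. Then $\theta_1=0$, and any $2t+1$ consecutive values of $\theta_j$ include a zero. By (11), the basic primal variables of block $j$ have a common value $\xi_j$, where

$$\xi_h=1,\qquad\xi_j=1+\tfrac12(1-\delta)\theta_{j+1}\xi_{j+1}\ \ (1\le j<h),\qquad\xi_0=7/k_0.$$

By induction $\delta\le\xi_j\le2$ for $j\ge1$. Hence $B$ is an optimal basis, the pair is nondegenerate, and $\sigma=7/k_0$.

For $i<j$, the block $(j,i)$ of $B^{-T}$ is $\pm(\theta_jgM_j)\cdots(\theta_{i+1}gM_{i+1})$. It vanishes if $i=0$ or $j-i>2t$. Otherwise its absolute row sums are at most $2^{j-i}$ and its absolute column sums are at most $2^{i-j}$. Therefore

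$$\|B^{-T}\|\le2^{2t+1}=2\eta^{-2},\qquad\|B^{-1}\|\le2.\tag{12}$$

Substituting in (1), we get $\operatorname{cond}P\le\max\{8/\delta,\ 6\eta^{-2}k_0/7\}\le k_0\eta^{-2}=\kappa$.

2) Here $\varepsilon=\omega/\sqrt{k_0}=\delta/4$. At first assume only that $Ax=q$ and $x\ge-\varepsilon e$. Then $|d_i^j|\le s_i^j+3\varepsilon$ for $j\ge1$. If $\|d^{j+1}\|\le2$, then (11) gives $\|s^j-e\|\le1-\delta$, and so $\|d^j\|\le2-\delta+3\varepsilon\le2$. Starting from $s^h=e$, and using $\|M_1^T\|=1/(4k_0)$ at the last step, we obtain

$$\delta e\le s^j\le(2-\delta)e\ \ (j\ge1),\qquad \frac6{k_0}e\le d^0\le\frac8{k_0}e.\tag{13}$$

Now let $(x,v)$ be an $\varepsilon$-pair. Since $s_i^j\ge\delta>3\varepsilon$, one of the three primal variables attached to $v_i^j$ exceeds $\varepsilon$, and its slack is at most $\varepsilon$. All slacks are at least $-\varepsilon$. Thus

$$|v_i^j-T((M_jv^{j-1})_i)|\le\varepsilon.\tag{14}$$

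The components of $v^0$ lie in $[\delta,1-\delta]$. The map $T$ takes this interval into $[g\delta,c]$, and we have $g\delta-\varepsilon\ge\delta$ and $c+\varepsilon\le1-\delta$. By (14) and induction, all components of $v$ lie in $[\delta,1-\delta]$. This gives $\|r(v)\|\le2$.

For $j\ge1$, every primal variable is at most $2-\delta+2\varepsilon\le2$. In block 0, one of the two slacks of each variable is at least $1/8$, so its primal variable is at most $\varepsilon$. By (13) the other is at most $\varepsilon+8/k_0$. Hence $\|x\|\le2$.

3) Consider the warm start, to which (13) applies. If $v_i^0\le9/16$ for some $i$, then (3) gives

$$k_0d_i^0\ge\frac{0.9}{1/16+1/k_0}-\frac{1.1}{3/16}>8,$$

contrary to (13).

Let $f_j$ be the mean $\bar v^j$, regarded as a function of time along the route. It is continuous, takes values in $[0,1]$, and is monotone on each segment. The function $f_0$ starts above $18/32$ and ends at or below $17/32$.

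Average (14) over $i$. Using (9) and the fact that $\varphi$ has Lipschitz constant 2, we get

$$|f_j-\varphi(f_{j-1})|\le\varepsilon+3\delta+\delta/2<4\delta.$$

Applying this $t$ times gives

$$|f_{j+t}-\varphi^t(f_j)|\le4\delta(2^t-1)<\eta.\tag{15}$$

Call a time interval a *sweep* of $f_j$ if $f_j$ takes both values $\eta$ and $1-\eta$ on it. Suppose that on some interval $f_j$ takes two values $i_1\eta<i_2\eta$, with $i_1,i_2$ integers. By continuity it takes the values $i_1\eta,(i_1+1)\eta,\dots,i_2\eta$ at a monotone sequence of times. Now $\varphi^t(i\eta)$ equals 0 for even $i$ and 1 for odd $i$. So, by (15), the interval contains $i_2-i_1$ nonoverlapping sweeps of $f_{j+t}$.

It follows that $f_t$ has $2^{t-5}$ nonoverlapping sweeps, and that each sweep of $f_j$ contains $2^t-2$ nonoverlapping sweeps of $f_{j+t}$. The total variation of $f_h$ is therefore at least $2^{t-5}(2^t-2)^{b-1}(1-2\eta)$. A single segment contributes at most 1 to this variation. The number $S$ of segments thus satisfies

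$$S\ge2^{h-5}(1-2\eta)^b.\tag{16}$$

Since $1-2\eta\ge2^{-4\eta}$ and $2b\le h$, we have $S\ge(4^h)^{1/2-\eta}/32$. To finish, note that $4^h\ge n/(3k_0)$ and $\sqrt{3k_0}\le28\,\omega\eta^{-2}$. ∎

**Remark 1.** The linear algebra is well conditioned too. For $k\ge k_0$, part 2 gives $1/(2k)\le x_i(k)\le2$. By (12) and the bounds on $A$, the spectral condition number of the CBF Hessian $kA\operatorname{diag}(x(k))^2A^T$ is at most $768k^2\eta^{-2}$. By Assertion 2, only values $k\le4\kappa^2$ are needed.

**Remark 2.** Fix $\omega$, take $b=2^t$, and let $t$ grow. Then $(1-2\eta)^b\ge1/16$ and $1/\eta\le\log_2n$. So (16) gives $\Omega(\sqrt n/\ln^2n)$ segments with $\kappa=O(\ln^6n)$.

## 5. Primal and Dual MBF Methods

In this section we apply Theorem 2 to the methods (22), (24), (50) and (52) of [13] and to their multi-parameter versions. No bound on the multipliers has to be assumed.

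**Assertion 3.** *Let $\rho\ge1$ be an integer, and take problem (10) with $\omega=3\rho$. Run the primal or the dual MBF method with the usual update, beginning with $y=e$ and $k=k_0$. Allow any later penalty parameters $k_i\ge k_0$. If every step between consecutive subproblem solutions is short with ratio $\rho$, then reaching $\|v-v^*\|\le1/32$ takes at least*

$$\eta^2n^{1/2-\eta}/(2700\,\rho)$$

*subproblems. The same holds if any of the updates is replaced by an arbitrary vector with $0<y\le2e$.*

**Proof.** The first solution is a warm start. If $0<y\le2e$, the resulting pair is a $\sqrt{2/k_0}$-pair by Assertion 1. By Theorem 2, part 2, the updated multipliers are again at most 2. So all the pairs are $\sqrt{2/k_0}$-pairs. Since $2\sqrt2\rho\le\omega$, Assertion 1, part 2, shows that the solutions are the vertices of a route of width $\omega$. Now apply Theorem 2, part 3. ∎

## 6. Upper Bounds

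In this section we show that Theorem 1 is sharp in both $n$ and $\omega$, and that a loss in the exponent, as in Theorem 2, is unavoidable.

We use two standard facts. The first is the Riesz–Thorin interpolation theorem. The second is that, for $A$ of full row rank, the componentwise product $(x,u)\mapsto x\circ u$ maps the set of strictly feasible pairs, when it is nonempty, diffeomorphically onto the positive orthant (see [7], [8]).

**Theorem 3.** *Let the dual pair be nondegenerate and $k_0\ge1$.*

1) *For every $\omega\ge2$ there is a route of width $\omega$ from $v(k_0)$ to $v^*$ with $\lceil\sqrt n/\omega\rceil$ segments.*

2) *Suppose that the pair is $\kappa$-conditioned, $\kappa\ge2$, and that $\|x(k)\|,\|u(k)\|\le\kappa$ for all $k\ge k_0$. Then full primal-dual Newton steps from the CBF pair with parameter $k_0$ produce a route of width 2 with*

$$O\big(\kappa^{36}\ln\kappa\cdot n^{1/2-c_0\kappa^{-18}}\big)$$

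*segments, where $c_0>0$ is an absolute constant.*

**Proof.** 1) Let $S=\lceil\sqrt n/\omega\rceil$. Join the feasible pairs with $x_iu_i=(1-s/S)^2/k_0$, $s=0,\dots,S$. The last of them is the optimal pair. For two consecutive pairs with products $\mu$ and $\mu'$,

$$\Delta x_i\Delta u_i=\mu+\mu'-x_i'u_i-x_iu_i'\le(\sqrt\mu-\sqrt{\mu'})^2=\frac1{k_0S^2}.$$

These $n$ numbers add up to zero, so each is at least $-n/(k_0S^2)$. On the chord, at parameter $\theta\in[0,1]$, the product equals

$$(1-\theta)\mu+\theta\mu'-\theta(1-\theta)\Delta x_i\Delta u_i\le(1+\omega^2/4)/k_0\le\omega^2/k_0.$$

2) Put $k_1=64\kappa^2$. If $k_0\ge k_1$, Assertion 2 shows that no step is needed. Otherwise put $K=2\kappa k_1$. For $k_0\le k\le k_1$, the components of $x(k)$ and $u(k)$ lie in $[2/K,K/2]$. Letting $k\to\infty$ gives $\|x^*\|,\|u^*\|\le\kappa$, so $\|G\|,\|G^T\|\le\kappa^2$ by (1).

Take a strictly feasible pair with components in $[1/K,K]$. Put

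$$D=\operatorname{diag}(\sqrt{x_i/u_i}),\qquad C=(G,I)D,\qquad H=CC^T.$$

Then $\|C\|,\|C^T\|\le K^2$, and by interpolation the same bound holds in every $\ell_\pi$ operator norm, $1\le\pi\le\infty$. The eigenvalues of $H$ lie in $[K^{-2},K^4]$. With $\lambda=K^{-6}$, the matrix $R=I-K^{-4}H$ therefore satisfies $\|R\|_2\le1-\lambda$ and $\|R\|\le2$.

Choose $\pi$ by $1/\pi=1/2-\lambda/8$. The Riesz–Thorin theorem gives

$$\|R\|_\pi\le(1-\lambda)^{1-\lambda/4}\,2^{\lambda/4}\le1-\lambda/2.$$

The Neumann series then gives $\|H^{-1}\|_\pi\le2K^{-4}/\lambda$. Hence the orthogonal projection $\Pi=C^TH^{-1}C$ and its complement $I-\Pi$ have $\ell_\pi$ norms at most $\Gamma=3K^6$.

Let $w=x\circ u$, and consider the system

$$A\Delta x=0,\qquad\Delta u=-A^T\Delta v,\qquad u\circ\Delta x+x\circ\Delta u=f.$$

With componentwise division, its solution satisfies $D^{-1}\Delta x=(I-\Pi)(f/\sqrt w)$ and $D\Delta u=\Pi(f/\sqrt w)$. So if $w\ge\mu e/2$, then

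$$\|\Delta x/x\|_\pi,\ \|\Delta u/u\|_\pi\le2\Gamma\|f\|_\pi/\mu.\tag{17}$$

Put $\gamma=1/(100\Gamma^2)$, and let $\mu=1/k$ with $k_0\le k\le k_1$. We claim that a strictly feasible pair with $\|w-\mu e\|_\pi\le2\gamma\mu$ is within a factor 2 of $(x(k),u(k))$ in every component.

To see this, move the product vector along the segment from $\mu e$ to $w$ in unit time. As long as the corresponding pair has components in $[1/K,K]$, estimate (17) bounds their logarithmic derivatives by $4\Gamma\gamma<\ln2$. They start in $[2/K,K/2]$, so they never leave $[1/K,K]$, and the claim follows.

The method maintains $\|w-\mu e\|_\pi\le\gamma\mu/2$, beginning with $\mu=1/k_0$. One step sets

$$\mu'=\max\{\mu/(1+\gamma n^{-1/\pi}),\ 1/k_1\}$$

and solves the system with $f=\mu'e-w$. Then $\|f\|_\pi\le2\gamma\mu'$, so the claim and (17) apply with $\mu'$. The relative changes have norm at most $4\Gamma\gamma$, and the new pair is strictly feasible. Its error is

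$$\|\Delta x\circ\Delta u\|_\pi\le2\mu'(4\Gamma\gamma)^2\le\gamma\mu'/2.$$

Along the step, all products are at most $2\mu'(1+4\Gamma\gamma)^2\le4/k_0$.

After at most $1+2\gamma^{-1}n^{1/\pi}\ln k_1$ steps we have $\mu=1/k_1$. The claim and Assertion 2 then give $\|X^*u_B\|\le4/k_1$. By (5), $\|v-v^*\|\le4\kappa/k_1\le1/32$. Since $K=128\kappa^3$, the number of steps is as stated. ∎

## 7. Concluding Remarks

For routes of a fixed width $\omega\ge2$ the results give the following picture. Bounded data, a bounded solution and bounded condition numbers leave the worst case at $\Theta(\sqrt n)$ segments, the same as for all nondegenerate problems. If the CBF trajectory is bounded as well, the worst-case exponent drops below $1/2$. For large $\kappa$ the drop is at most of order $\kappa^{-1/6}$ by Theorem 2 and at least of order $\kappa^{-18}$ by Theorem 3. We have not determined the correct power of $\kappa$.

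The lower bounds concern trajectories, and problem (6) is of course solved by inspection. They do not apply to methods that leave the corridor. This may happen with damped Newton steps after a large change of parameters, with one-sided wide neighborhoods, with penalty parameters below $k_0$, or with very large multipliers. Some such restriction is necessary, since Theorem 3 gives a route with one segment once $\omega\ge\max\{2,\sqrt n\}$. We also make no claim about the factor $\ln\mathrm{cond}$ in Polyak's estimate.
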